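# Residual-Weighted Update Orders for Approximating a Single Component of the Solution to a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozdaglar, Shah and Lee Yu estimate one component of the solution to $x=Gx+z$ by updating one coordinate of a residual vector $r$ at a time. They left open how the algorithm behaves when coordinates are sampled by residual size, which distribution is best, and whether it can be accelerated. We analyze sampling proportional to $|r_u|^p$ when $\|G\|_2\le\rho<1$ and each row has at most $d$ nonzero entries.

For $0<p<2$, the sum of the $(2-p)$-th powers of the absolute errors is a supermartingale whenever $\rho$ is below a threshold $\rho_p\ge1-p/2$. No symmetry or sign condition is needed. The threshold is exact over the larger class of nonlinear pseudo-contractions, and $\rho_1=1/\sqrt2$. Below the threshold, if the best update order reaches every residual tolerance $\epsilon$ in $O(\epsilon^{-\alpha})$ tasks, with $\alpha>4/p-2$, then so does the sampled order, independently of the dimension. The number $4/p-2$ cannot be lowered uniformly in $d$. For $d\ge8$, a suitable $p$ attains the best worst-case exponent of any order, $\ln d/\ln(1/\rho)$, whereas the exponent of uniform sampling grows linearly in $d$.

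For symmetric $G$ with nonnegative diagonal, the comparison with the best order holds for every $p>0$ and $\rho<1$ once $\alpha>10+20/p$. In this range, sampling attains the Chebyshev exponent without momentum. We also give a rule with memory and a size parameter which, for fixed $\rho$, is within a squared logarithm of the best order run to a proportionally smaller tolerance.

## 1 Introduction

Suppose that you manage one firm in a production network of millions. Your equilibrium output is one coordinate of the solution to $x=Gx+z$, where $G$ records how each firm responds to its few neighbors. These responses have both signs and need not be reciprocated. You can estimate your coordinate by starting at your own firm and repeatedly passing an unresolved amount, the residual, from a firm to its neighbors. Soon thousands of firms hold some residual, and you must choose which to process next. How much does this choice matter, and how well can it be made without a coordinator?

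Ozdaglar, Shah and Lee Yu [1] studied this algorithm for matrices with $d$ entries per row and $\|G\|_2\le\rho<1$. Their synchronous implementation uses $O(\epsilon^{-\ln d/\ln(1/\rho)})$ tasks. For an uncoordinated implementation, which samples uniformly among the nonzero residuals, they state a bound with the much larger exponent $d/(1-\rho)$. They suggested that favoring large residuals would close this gap, and supported the suggestion by simulations.

They left the analysis open, since it concerns a product of random matrices whose distributions depend on the whole past. They also asked for the optimal sampling distribution, and whether the algorithm can be accelerated. This paper addresses these three questions.

### 1.1 Problem Statement and Notation

An instance consists of $G\in\mathbb R^{n\times n}$, $z\in\mathbb R^n$ and an index $i$. The algorithm of [1] starts from $\hat x_i=0$ and $r=e_i$. A *task* on coordinate $u$ performs
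$$\hat x_i\leftarrow\hat x_i+z_ur_u,\qquad r\leftarrow r-r_u(I-G^T)e_u. \tag{1}$$
Tasks preserve the identity $x_i-\hat x_i=r^Tx$. Stopping when $\|r\|_2<\epsilon$ therefore gives error at most $\epsilon\|x\|_2$. The only remaining freedom is the order of the tasks.

| Symbol | Meaning |
|---|---|
| $\rho\in(0,1)$ | upper bound on $\lVert G\rVert_2$ |
| $d\ge2$ | upper bound on the number of nonzero entries per row |
| $\epsilon\in(0,1]$, $\delta\in(0,1)$ | tolerance and failure probability |
| $\lVert v\rVert_0$ | number of nonzero entries of $v$ |
| $\lVert v\rVert_k$ | $(\sum_u\lvert v_u\rvert^k)^{1/k}$, for any $k>0$ |
| $T_\epsilon$ | number of tasks until $\lVert r\rVert_2<\epsilon$ first holds |
| $\mathbb E_t$ | expectation given the first $t$ tasks |

Unless stated otherwise, constants may depend on all fixed parameters of a statement, including $d$, $\rho$ and $\delta$. They never depend on $n$ or $\epsilon$.

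### 1.2 Equivalence of Residual Updates and Coordinate Relaxation

Let $y_u$ be the sum of the residuals processed so far at $u$. Put $F(y)=G^Ty+e_i$, with fixed point $y^*=(I-G^T)^{-1}e_i$. Then $\hat x_i=z^Ty$, and
$$r=F(y)-y,\qquad\text{a task on $u$ sets } y_u\leftarrow F_u(y). \tag{2}$$

The iteration (2) makes sense for any map $F$. We call $F$ a *pseudo-contraction* of modulus $\rho$ if there is a point $y^*$ with $\|F(y)-y^*\|_2\le\rho\|y-y^*\|_2$ for all $y$. For every such map,
$$(1-\rho)\|y-y^*\|_2\le\|r\|_2\le2\|y-y^*\|_2. \tag{3}$$

Define
$$N(\tau)=\min\{\|h\|_0:\ \|h-y^*\|_2\le\tau\}.$$
We call an instance *$(\alpha,M)$-compressible* if $N(\tau)\le M\tau^{-\alpha}$ for $0<\tau\le1$. Since $y$ starts at zero and a task changes one coordinate, every update order satisfies
$$T_\epsilon\ge N\big(\epsilon/(1-\rho)\big). \tag{4}$$
Thus, if the best orders reach all tolerances $\epsilon$ in $O(\epsilon^{-\alpha})$ tasks, the instance is compressible with exponent $\alpha$. This includes orders chosen with full knowledge of $G$.

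### 1.3 Contributions and Summary of Results

Let $\mathcal P_p$ be the rule that selects $u$ with probability proportional to $|r_u|^p$. The upper bounds on cost below hold with probability $1-\delta$.

**Convergence.** For $0<p<2$ we identify a threshold $\rho_p\ge1-p/2$. If $\rho<\rho_p$, then $\|y-y^*\|_{2-p}^{2-p}$ contracts in expectation under $\mathcal P_p$. Above the threshold, and for every $\rho>0$ when $p\ge2$, some nonlinear pseudo-contraction stalls the rule for exponentially many tasks (Theorem 6.2). We do not claim that the threshold is exact for matrices.

**Computational Cost.** For $\rho<\rho_p$, the rule uses $O(\epsilon^{-\alpha})$ tasks on every instance that is compressible with exponent $\alpha>4/p-2$ (Theorem 6.3). The restriction on $\alpha$ is necessary. For large $d$ there are linear systems, solvable in three tasks, on which the exponent of $\mathcal P_p$ approaches $4/p-2$ with probability bounded away from zero (Theorem 6.4).

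For $d\ge8$ and every $\rho<1$, a suitable $p$ gives the exponent $\ln d/\ln(1/\rho)$. No order has a better worst-case exponent, and that of uniform sampling is at least $(d-1)/(2\ln(1/\rho))$.

**Acceleration.** For symmetric $G$ with nonnegative diagonal, every $p>0$ works for every $\rho<1$, provided $\alpha>10+20/p$ (Theorem 6.5). Let $\kappa$ be the condition number of $I-G$. For $d\ge3$ and large $\kappa$, the rules $\mathcal P_1$ and $\mathcal P_2$ simulated in [1] therefore have exponent at most $\frac12\sqrt\kappa\ln(d-1)$. The exponents in [1] grow linearly in $\kappa$.

**A Rule with Memory.** Remembering which coordinates have been updated removes the restrictions on $\rho$ and $\alpha$. With a suitable size parameter, the cost is $O(N(c\epsilon)\ln^2(2/\epsilon))$ on every instance, where $c=(1-\rho)/8$ (Theorem 6.7).

Throughout, optimality refers to update orders for (1) with the stopping rule $\|r\|_2<\epsilon$.

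### 1.4 Related Work

**Adaptive sampling.** Sampling by residual size has been analyzed for projection methods, in which every step reduces a quadratic error [2, 3]. The closest work is by Coleman [4], who studies $\mathcal P_p$ for symmetric positive definite systems. His worst-case rate matches uniform sampling and depends on $n$. His refinement for $p=2$ depends on the concentration of the current residual. Frommer and Szyld [5] treat greedy selection and fixed sampling probabilities for nonsymmetric systems with generalized diagonal dominance. Powers of the residual are also used as priorities in reinforcement learning [6].

**Local algorithms.** Sublinear-time solvers are known for diagonally dominant systems [7, 8]. They use random walks and residual updates controlled by absolute values of the entries. A bound on $\|G\|_2$ does not make that absolute-value iteration converge.

**Sparse approximation.** Cohen, Dahmen and DeVore [9] attain best $N$-term rates by periodically discarding small coordinates, and iterative hard thresholding [10] works similarly. Algorithm (1) has no such step. For symmetric systems with unit diagonal, selecting the largest residual is the pure greedy algorithm, analyzed by DeVore and Temlyakov [11]. Livshits [12] proved that it is optimal in order on classes with slow approximation rates.

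**Relationships to our analysis.** It is standard that uniformly random updates of a contraction reduce the expected squared Euclidean error [13]. To our knowledge, the use of the power $2-p$ to compensate for weighted sampling is new. Theorem 6.5 adapts the idea in [11] of comparing energy loss with accumulated step lengths. Theorem 6.7 uses a standard thresholding estimate for the coordinates that are not selected.

## 2 Distributed Computation Model

We use the shared-storage model of [1]. As in its rate analysis, each task is atomic, and cost is the number of tasks. A task reads one row of $G$ and changes at most $d+1$ residuals.

The rule $\mathcal P_p$ does not need a global normalization. Give coordinate $u$ an exponential clock with current rate $|r_u|^p$, and perform its task when the clock rings. The resulting sequence of tasks has law $\mathcal P_p$. A sequential implementation can instead keep the nonzero weights in a balanced tree, at a logarithmic cost per changed residual.

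## 3 Algorithm Intuition

Write $\xi=y-y^*$ and $\zeta=F(y)-y^*$, so that $r=\zeta-\xi$. A task replaces $\xi_u$ by $\zeta_u$. Under uniform sampling, the expected change of $\|\xi\|_2^2$ is proportional to $\|\zeta\|_2^2-\|\xi\|_2^2$, which is negative.

Under $\mathcal P_p$, each term of this sum acquires the weight $|\zeta_u-\xi_u|^p$. The sum then has degree $2+p$, and a Euclidean bound on $F$ no longer controls it.

We restore the degree by changing the potential. The expected change of $\sum_u|\xi_u|^{2-p}$ is proportional to
$$\sum_u|\zeta_u-\xi_u|^p\big(|\zeta_u|^{2-p}-|\xi_u|^{2-p}\big).$$
Each term has degree two, so it can be compared with a quadratic form. Since $2-p<2$, keeping this potential bounded also limits how widely the error can spread. This gives bounds that do not depend on $n$.

## 4 Asynchronous Updates

We compare three rules.

*Uniform censored sampling*, from [1], selects uniformly among the coordinates with $r_u\ne0$.

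The *power rule* is
$$\mathcal P_p(u)=\frac{|r_u|^p}{Z},\qquad Z=\sum_v|r_v|^p. \tag{5}$$
If $r=0$, then $y=y^*$ and the process stays there.

The *rule with memory* $\mathcal Q_B$ has an integer parameter $B\ge1$. Let $S$ be the set of coordinates updated so far. The rule selects uniformly from $S$ together with the $B$ coordinates outside $S$ having the largest $|r_u|$. Ties are broken arbitrarily, and all remaining coordinates are used if there are fewer than $B$.

## 5 Baseline Analysis

We first record what polynomial iterations achieve, and what no order can improve. For $\kappa>1$, put
$$\theta=\frac{\ln d}{\ln(1/\rho)},\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta_s=\frac{\ln(d-1)}{\ln(1/\beta)}\le\tfrac12\sqrt\kappa\,\ln(d-1).$$

**Lemma 5.1.**

(a) *Every instance is $(\theta,M)$-compressible for some $M=M(d,\rho)$.*

(b) *If $G$ is symmetric, $d\ge3$, and $I-G$ has condition number at most $\kappa$, the instance is $(\theta_s,M)$-compressible for some $M=M(d,\rho,\kappa)$.*

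(c) *Let an instance be $(\alpha,M)$-compressible, let $0<k<2$, and suppose that $a=\alpha(1/k-1/2)-1>0$. For every $\tau>0$ there is $h$ with $\|h-y^*\|_2\le\tau$ and $\|h\|_k\le C\tau^{-a}$.*

*Proof.* Note that $\|y^*\|_2\le1/(1-\rho)$.

(a) The vector $\sum_{j<l}(G^T)^je_i$ has at most $d^l$ nonzero entries and error at most $\rho^l/(1-\rho)$.

(b) Put $A=I-G$. The Chebyshev iteration gives a polynomial $P$ of degree $l-1$ with $\|I-P(A)A\|_2\le2\beta^l$. The vector $P(A)e_i$ has $O((d-1)^l)$ nonzero entries and error $O(\beta^l)$.

(c) For $j\ge0$, let $h_j$ be a sparsest vector within $2^{-j}$ of $y^*$, and put $h_{-1}=0$. The difference $h_j-h_{j-1}$ has $O(2^{j\alpha})$ nonzero entries and Euclidean norm $O(2^{-j})$. Hölder's inequality gives $\|h_j-h_{j-1}\|_k=O(2^{ja})$. Summing these norms, or their $k$-th powers if $k<1$, gives $\|h_j\|_k=O(2^{ja})$. Take the first $j\ge0$ with $2^{-j}\le\tau$, or take $h=0$ if $\tau\ge1/(1-\rho)$. ∎

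**Theorem 5.2.**

(a) *For all $d,\rho,\epsilon$ there is an instance on which every order has $T_\epsilon=\Omega(\epsilon^{-\theta})$.*

(b) *For $d\ge3$, $\kappa>1$ and every $\epsilon$, there is a symmetric instance with zero diagonal, $\rho=(\kappa-1)/(\kappa+1)$ and condition number at most $\kappa$, on which every order has $T_\epsilon=\Omega(\epsilon^{-\theta_s})$.*

(c) *For all $d,\rho,\epsilon$ there is an instance on which uniform censored sampling satisfies, with probability at least $1/2$,*
$$T_\epsilon>(\rho^4/\epsilon)^{(d-1)/(2\ln(1/\rho))}.$$

*Proof.* (a) Take a $d$-ary tree of depth $H$, directed away from its root $i$, with edge weights $\rho/\sqrt d$. Then $\|G\|_2\le\rho$. The vector $y^*$ is constant on the $d^H$ leaves and has norm $\rho^H$ there. Until half of the leaves have been updated, (3) gives $\|r\|_2\ge(1-\rho)\rho^H/\sqrt2$. Choose the largest $H$ for which this is at least $\epsilon$. If there is none, $\epsilon$ is bounded below and the claim is trivial.

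(b) Take an undirected $(d-1)$-ary tree of depth $H$, rooted at $i$, with edge weights $\rho/(2\sqrt{d-1})$. A tree of maximum degree $d$ has adjacency norm at most $2\sqrt{d-1}$, so $\|G\|_2\le\rho$. The vector $y^*$ is positive and constant on each level. Its norms $f_j$ on the levels satisfy $f_j=\frac\rho2(f_{j-1}+f_{j+1})$, with $f_{-1}=2/\rho$ and $f_{H+1}=0$. Since $\beta+1/\beta=2/\rho$,
$$f_j=\frac2\rho\cdot\frac{\beta^{j+1}-\beta^{2H+3-j}}{1-\beta^{2H+4}},\qquad f_H\ge(1-\beta^2)\beta^H.$$
Conclude as in (a).

(c) Use the tree in (a), deep enough that no leaf is reached during the tasks considered. After $t$ tasks there are $1+t(d-1)$ nonzero residuals. With $\pi_u=r_u^2/\|r\|_2^2$, a task on $u$ multiplies $\|r\|_2^2$ by $1-(1-\rho^2)\pi_u$, which lies in $[\rho^{2\pi_u},1]$. Hence, for $t\ge1$,
$$\mathbb E\ln\frac1{\|r^{(t)}\|_2}\le\sum_{s<t}\frac{\ln(1/\rho)}{1+s(d-1)}\le\Big(2+\frac{\ln t}{d-1}\Big)\ln\frac1\rho.$$
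The residual norm decreases from one, so Markov's inequality gives the claim. ∎

## 6 Asynchronous Analysis

The proofs of the results in this section are in Sections 8 to 12.

### 6.1 Convergence Threshold

For $0<p<2$, write $q=2-p$. Let $\rho_p$ be the largest $\sigma\ge0$ for which some $c\ge0$ satisfies
$$c\,|\zeta-\xi|^p\big(|\zeta|^q-|\xi|^q\big)\le\zeta^2-\sigma^2\xi^2\qquad\text{for all }\xi,\zeta\in\mathbb R. \tag{6}$$
Setting $\xi=0$ and then $\zeta=0$ shows that $\sigma^2\le c\le1$. The feasible pairs form a compact set, so the maximum exists. For $p\ge2$, put $\rho_p=0$.

**Lemma 6.1.** *For $0<p<2$ we have $\rho_p\ge1-p/2$. Moreover, $\rho_1=1/\sqrt2$.*

**Theorem 6.2.** *Run (2) with the rule $\mathcal P_p$.*

(a) *If $F$ is a pseudo-contraction of modulus $\rho<\rho_p$, then from any starting point,*
$$\mathbb E\|y^{(t)}-y^*\|_q^q\le\Big(1-\frac{\rho_p^2-\rho^2}{4n}\Big)^t\|y^{(0)}-y^*\|_q^q.$$

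(b) *Let $p>0$ and $\rho_p<\rho<1$. There is $c>0$ with the following property. For every large $n$, some continuous pseudo-contraction on $\mathbb R^n$ of modulus $\rho$ and some $y^{(0)}\ne y^*$ satisfy, with probability at least $1-e^{-cn}$,*
$$\|y^{(t)}-y^*\|_2\ge c\,\|y^{(0)}-y^*\|_2\qquad\text{for all }t\le e^{cn}.$$

For a matrix, part (a) gives exponential decay of the path-dependent product considered in [1]. It applies whenever $0<p<2(1-\|G\|_2)$.

### 6.2 Bounds Independent of the Dimension

**Theorem 6.3.** *Let $0<p<2$ and $g=\rho_p-\rho>0$. For every $h$ with $\|h-y^*\|_2\le g\epsilon/8$, algorithm (1) with the rule $\mathcal P_p$ satisfies*
$$\mathbb E\big[T_\epsilon^{p/2}\big]\le\frac4{g\rho_p}\Big(\frac{\sqrt d\,\|h\|_q}{\epsilon}\Big)^q.$$
*In particular, if the instance is $(\alpha,M)$-compressible with $\alpha>4/p-2$, then $T_\epsilon=O(\epsilon^{-\alpha})$ with probability at least $1-\delta$.*

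The rule knows neither $h$ nor $\alpha$. For example, if $\rho<1/\sqrt2$, sampling proportional to $|r_u|$ uses $O(d\|y^*\|_1^2/\epsilon^2)$ tasks, with a constant depending only on $\rho$ and $\delta$.

The next result shows that the number $4/p-2$ cannot be lowered, however small $\rho$ is.

**Theorem 6.4.** *Let $0<p<2$, $0<\rho<1$ and $0<\alpha<4/p-2$. There are $d$ and $c>0$ such that, for every $\epsilon$, some instance has both of the following properties:*

1. *Three suitably chosen tasks give $r=0$.*
2. *Under $\mathcal P_p$, we have $T_\epsilon\ge c\,\epsilon^{-\alpha}$ with probability at least $c$.*

### 6.3 Symmetric Systems and Optimal Exponents

For symmetric systems, no relation between $p$ and $\rho$ is needed. Every symmetric positive definite system $Ax=b$ can be put in the form below by taking $G=I-A/\|A\|_2$ and $z=b/\|A\|_2$.

**Theorem 6.5.** *Let $G$ be symmetric with nonnegative diagonal and $\|G\|_2\le\rho<1$, and let $0<p<\infty$. If the instance is $(\alpha,M)$-compressible with $\alpha>10+20/p$, then $\mathcal P_p$ satisfies $T_\epsilon=O(\epsilon^{-\alpha})$ with probability at least $1-\delta$. For $p\ge2$, no sparsity assumption on $G$ is needed.*

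**Corollary 6.6.** *Each of the following bounds holds with probability at least $1-\delta$.*

(a) *If $4/(\theta+2)<p<2(1-\rho)$, then $\mathcal P_p$ has $T_\epsilon=O(\epsilon^{-\theta})$. Such $p$ exist for every $d\ge8$ and $\rho<1$.*

(b) *Let $G$ be symmetric with nonnegative diagonal, let $d\ge3$, and let $I-G$ have condition number at most $\kappa$. If $\theta_s>10+20/p$, then $\mathcal P_p$ has $T_\epsilon=O(\epsilon^{-\theta_s})$.*

*Neither worst-case exponent can be improved by another update order.*

*Proof.* Combine Lemmas 5.1 and 6.1 with Theorems 5.2, 6.3 and 6.5. The interval in (a) is nonempty when $\theta>2\rho/(1-\rho)$. This holds for $d\ge8$, since $\ln(1/\rho)\le(1-\rho)/\rho$ and $\ln8>2$. ∎

### 6.4 Sampling with Memory

**Theorem 6.7.** *Let $g=1-\rho$ and $B\ge256\,g^{-2}N(g\epsilon/8)$. With probability at least $1-\delta$, the rule $\mathcal Q_B$ satisfies*
$$T_\epsilon\le\frac{CB}{g^2\delta}\,\ln^2\frac2{g\epsilon\delta},$$
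*where $C$ is an absolute constant. No symmetry or sparsity assumption on $G$ is needed.*

By (4), $N(g\epsilon/8)$ is at most the cost of the best order at tolerance $g^2\epsilon/8$. If it is unknown, one can restart with $B=1,2,4,\dots$, allowing each run the stated number of tasks. The stopping condition can be checked, so this loses only a constant factor.

The proofs of Theorems 6.3 and 6.7 also apply to nonlinear pseudo-contractions started at zero. The first needs $\|r^{(t)}\|_0\le(t+1)d$, and their constants use the normalization $\|F(0)\|_2=1$.

## 7 Future Directions

The maps in Theorem 6.2(b) are nonlinear. The exact convergence threshold for nonsymmetric matrices remains open, and we give no guarantee for them when $p\ge2$.

The number $10+20/p$ in Theorem 6.5 is unlikely to be optimal. It would be useful to find its exact value, as Theorem 6.4 does in the nonsymmetric case.

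All our bounds assume atomic tasks and current sampling weights. Their tolerance to delayed information is another open question.

## 8 Proof of Theorems 6.2 and 6.3

Let $0<p<2$ and fix a vector $h$. Put
$$\xi=y-h,\qquad\zeta=F(y)-h,\qquad\Phi=\|\xi\|_q^q,\qquad D=\|y-y^*\|_2.$$
Then $r=\zeta-\xi$, and a task on $u$ changes $\Phi$ by $|\zeta_u|^q-|\xi_u|^q$. Sum (6), with $\sigma=\rho_p$, over the coordinates. Since $0<c\le1$, we obtain
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac{\rho_p^2\|\xi\|_2^2-\|\zeta\|_2^2}{Z} \tag{7}$$
whenever the numerator is nonnegative. Hölder's inequality gives
$$Z\le\|r\|_0^{1-p/2}\|r\|_2^p=\|r\|_0^{q/2}\|r\|_2^p. \tag{8}$$

*Proof of Theorem 6.2(a).* Take $h=y^*$. The numerator in (7) is at least $(\rho_p^2-\rho^2)D^2$. By (3) and (8), $Z\le4n^{q/2}D^p$. Also $\Phi\le n^{p/2}D^q$. The right side of (7) is therefore at most $-(\rho_p^2-\rho^2)\Phi/(4n)$. ∎

*Proof of Theorem 6.3.* Let $\tau=\|h-y^*\|_2$. Then $\|\xi\|_2\ge D-\tau$ and $\|\zeta\|_2\le\rho D+\tau$. For $t<T_\epsilon$ we have $\tau\le g\|r\|_2/8$ and $D\ge\|r\|_2/2$. Hence
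$$\rho_p\|\xi\|_2-\|\zeta\|_2\ge gD-2\tau\ge\tfrac g4\|r\|_2,\qquad \rho_p\|\xi\|_2+\|\zeta\|_2\ge\rho_p\|r\|_2.$$
A task creates at most $d$ nonzero residuals, so $\|r^{(t)}\|_0\le(t+1)d$. By (7) and (8),
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac{g\rho_p}4\,\epsilon^q\big((t+1)d\big)^{-q/2}\qquad(t<T_\epsilon).$$

Sum over $t<\min(T_\epsilon,l)$ and take expectations. We have $\Phi\ge0$, $\Phi_0=\|h\|_q^q$, and $\sum_{t<T}(t+1)^{-q/2}\ge T^{p/2}$. Letting $l\to\infty$ gives the first claim.

For the second, apply Lemma 5.1(c) with $k=q$. Its exponent is $a=\alpha p/(2q)-1$, which is positive exactly when $\alpha>4/p-2$. The resulting $h$ gives $\mathbb E[T_\epsilon^{p/2}]=O(\epsilon^{-\alpha p/2})$. Markov's inequality completes the proof. ∎

*Proof of Theorem 6.2(b).* Give a move from a real number $\xi$ to a different real number $\zeta$ the cost
$$\ell(\xi,\zeta)=\frac{\zeta^2-\rho^2\xi^2}{|\zeta-\xi|^p}.$$
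We first show that some finite cycle has negative total cost.

Let $p<2$, and suppose there is no such cycle. Let $V(\zeta)$ be the infimum of the costs of finite paths from $0$ to $\zeta$. Then $V(0)=0$. For $\zeta\ne0$, closing a path with a move to $0$ shows that $V(\zeta)\ge-\ell(\zeta,0)>0$. Multiplying a path by $s\neq0$ multiplies its cost by $|s|^q$, so $V(\zeta)=V(1)|\zeta|^q$. The inequality $V(\zeta)\le V(\xi)+\ell(\xi,\zeta)$ is now (6) with $\sigma=\rho$. This contradicts $\rho>\rho_p$.

For $p\ge2$, put $s=\rho/2$ and use the cycle $0,1,s,s^2,\dots,s^J,0$. Its first move costs $1$, and each other move costs at most $-3\rho^2/4$. Its cost is negative for large $J$.

By splitting at repeated values, we may assume that the negative cycle has distinct values. Let $f$ send each value to its successor, and extend $f$ continuously to $\mathbb R$. On the cycle, put $w(\xi)=|f(\xi)-\xi|^p$, and let $\mu$ be the probability distribution proportional to $1/w$. Negative cost means that
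$$\mathbb E_\mu\big[f(\xi)^2-\rho^2\xi^2\big]=-2\eta<0.$$

Let $F(y)$ be the projection of $(f(y_u))_u$ onto the ball of radius $\rho\|y\|_2$ about the origin. This is a continuous pseudo-contraction with $y^*=0$.

Consider first the chain without the projection. It advances coordinate $u$ along the cycle with probability $w(y_u)/Z(y)$. Since $\mu w$ is constant, the law proportional to $Z(y)\prod_u\mu(y_u)$ is stationary. Its density with respect to $\mu^{\otimes n}$ is at most $\max w/\min w$. By Hoeffding's inequality, under this law,
$$\sum_u\big(f(y_u)^2-\rho^2y_u^2\big)\le-\eta n$$
except with probability $e^{-\Omega(n)}$.

When this inequality holds, the projection is inactive and $\|y\|_2^2\ge\eta n$. A union bound shows that, for small $c$, it holds for all $t\le e^{cn}$ with probability at least $1-e^{-cn}$. On that event the two chains agree. Some deterministic starting point on the cycle achieves the same probability, and its norm is $O(\sqrt n)$. ∎

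## 9 Proof of Theorem 6.4

Take vertices $i,v_+,v_-$ and an infinite $d$-ary tree directed away from its root $o$. Give each tree edge weight $\omega=\rho/\sqrt d$, and set
$$G_{i,v_\pm}=\rho/\sqrt2,\qquad G_{v_\pm,o}=\pm\rho/\sqrt2.$$
Each block between consecutive levels has norm $\rho$, so $\|G\|_2=\rho$. The tasks $i,v_+,v_-$ give $r=0$. In particular, $y^*$ vanishes on the tree.

With probability bounded away from zero, the first three tasks of $\mathcal P_p$ are $i,v_+,o$. Condition on this event, and use the clocks of Section 2. Their rates are bounded and each task activates at most $d$ clocks, so only finitely many tasks occur in finite time.

Put $b_j=\rho^2\omega^j/2$. The root has processed $+b_0$, and receives $-b_0$ when $v_-$ is updated. A vertex at depth $j\ge1$ receives $+b_j$ at its parent's first update and $-b_j$ at the second. If it is not updated between these arrivals, they cancel. Otherwise it is updated exactly once more, after the second arrival.

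Call a vertex *open* between its two updates. An open vertex $u$ at depth $j$ has $y_u-y_u^*=b_j$.

Let $X_u$ and $X_u'$ be the waiting times at $u$ after the two arrivals. These can be taken to be independent exponential variables of rate $b_j^p$. Call $o$ *good*, and call a child $v$ of a good vertex $u$ good if $X_v<X_u'$.

The good children of $u$ are determined by $X'_u$ and the variables $X_v$ of its children. These families are disjoint for distinct $u$, and their laws agree up to scale. The good vertices therefore form a Galton–Watson tree with mean offspring number
$$\mu=\frac{d\,\omega^p}{1+\omega^p}.$$
A good vertex $u$ stays open for at least $X_u'$, so its good children open before it closes. At every time, each infinite good ray thus contains an open vertex, namely the deepest one that has opened.

We use a theorem of Lyons [14]. A Galton–Watson tree with mean $\mu>1$ almost surely has the following property when it survives. For each $1<\lambda<\mu$, the sums $\sum_{u\in\Pi}\lambda^{-\mathrm{depth}(u)}$ are bounded away from zero over all finite sets $\Pi$ that meet every infinite ray.

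Put $\nu=2\alpha/(\alpha+2)$. The assumption on $\alpha$ says that $\nu<2-p$. Since $\ln\mu/\ln(1/\omega)\to2-p$ as $d\to\infty$, we can fix $d$ with $1<\omega^{-\nu}<\mu$. There is then $c_1>0$ such that, with positive probability,
$$\sum_{u\text{ open}}|y_u-y_u^*|^\nu\ge c_1\qquad\text{after every task }t\ge3.$$
At most $t$ vertices are open. Hölder's inequality gives $c_1\le t^{1-\nu/2}\|y-y^*\|_2^\nu$. By (3), $\|r^{(t)}\|_2\ge c_2t^{-1/\alpha}$ for $t\ge3$. Before the third task, $\|r\|_2\ge\rho/\sqrt2$. Hence $T_\epsilon\ge c\epsilon^{-\alpha}$ with probability at least $c$, for a suitable $c>0$.

Finally, cutting the tree at a depth greater than $c\epsilon^{-\alpha}$ does not affect these tasks, and gives a finite instance. ∎

## 10 Proof of Theorem 6.5

Put $A=I-G$, and define the energy
$$\mathcal E=(y^*-y)^TA(y^*-y)=r^T(y^*-y).$$
Since $0\prec A\preceq2I$, we have $\|r\|_2^2\le2\mathcal E$. Thus $\mathcal E_t\ge\mathcal E_*:=\epsilon^2/2$ for $t<T_\epsilon$.

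A task on $u$ lowers the energy by $(2-A_{uu})r_u^2\ge r_u^2$. Put $m=p+2$ and $X_t=1-\mathcal E_{t+1}/\mathcal E_t\in[0,1]$. Then
$$\bar X_t:=\mathbb E_tX_t\ge\frac{\|r\|_m^m}{Z\,\mathcal E}. \tag{9}$$

Let $k=m/(m-1)\in(1,2)$ and $a=\alpha p/(2m)-1$. This is the exponent in Lemma 5.1(c), and the hypothesis says that $a>4$. Fix $\eta\in(0,1)$ so small that
$$K:=2k(1-\eta)^{-3}<L:=ak/2.$$

**Step 1: A lower bound on the residual.** Let $w_u$ be the sum of the absolute values of the residuals processed at $u$. Then $|y_u|\le w_u$. By Lemma 5.1(c), there is $h$ with $\|h-y^*\|_2\le\eta\sqrt{\mathcal E/2}$ and $\|h\|_k\le C_0\mathcal E^{-a/2}$. Split $\mathcal E=r^T(y^*-h)+r^T(h-y)$. The first term is at most $\eta\mathcal E$, so Hölder's inequality gives
$$(1-\eta)\mathcal E\le\|r\|_mY,\qquad Y:=\|w\|_k+C_0\mathcal E^{-a/2}. \tag{10}$$

**Step 2: Growth of $w$.** Put $\Phi=\|w\|_k^k$, which never decreases. For $s,v\ge0$ we have $(s+v)^k\le s^k+ks^{k-1}v+v^k$. Therefore
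$$Z\,\mathbb E_t[\Phi_{t+1}-\Phi_t]\le k\sum_uw_u^{k-1}|r_u|^{m-1}+\sum_u|r_u|^{p+k}.$$
By Hölder's inequality, the first sum is at most $Y^{k-1}\|r\|_m^{m-1}$.

For the second, note that $p+k=2(k-1)+m(2-k)$ and $m(2-k)=m-k$. Hölder's inequality, $\|r\|_2^2\le2\mathcal E$, and (10) give
$$\sum_u|r_u|^{p+k}\le\|r\|_2^{2(k-1)}\|r\|_m^{m-k}\le\Big(\frac{2Y}{1-\eta}\Big)^{k-1}\|r\|_m^{m-1}.$$
Now $2^{k-1}\le k$, and (9) and (10) give $\|r\|_m^{m-1}/Z\le Y\bar X_t/(1-\eta)$. Hence
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le2k(1-\eta)^{-k}Y^k\bar X_t.$$
By convexity, $Y^k\le(1-\eta)^{1-k}\Phi+\eta^{1-k}C_0^k\mathcal E^{-L}$. For a constant $C_1>0$, it follows that
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le K\big(\Phi_t+C_1\mathcal E_t^{-L}\big)\bar X_t. \tag{11}$$

**Step 3: A supermartingale.** Let $b(s)=C_1^{1/K}\max(s,\mathcal E_*)^{-L/K}$ and $b_t=b(\mathcal E_t)$. Define
$$\Psi_t=(\Phi_t+b_t^K)^{1/K},\qquad V_t=\mathcal E_t\Psi_t+\int_0^{\mathcal E_t}s\,|b'(s)|\,ds.$$

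Fix $t<T_\epsilon$ and put $\Psi'=(\Phi_{t+1}+b_t^K)^{1/K}\ge\Psi_t$. By (11) and concavity, $\mathbb E_t\Psi'\le\Psi_t(1+\bar X_t)$. Thus
$$\mathbb E_t[\mathcal E_{t+1}\Psi']=\mathcal E_t\,\mathbb E_t[\Psi'-X_t\Psi']\le\mathcal E_t\Psi_t.$$
The triangle inequality in $\ell_K$ gives $\Psi_{t+1}\le\Psi'+b_{t+1}-b_t$. Also,
$$\mathcal E_{t+1}(b_{t+1}-b_t)\le\int_{\mathcal E_{t+1}}^{\mathcal E_t}s\,|b'(s)|\,ds.$$
Together these show that $V$, stopped at $T_\epsilon$, is a nonnegative supermartingale.

Since $\Phi_0=0$, $\mathcal E_0\ge\mathcal E_*$ and $L>K$, we have $V_0\le C\mathcal E_*^{1-L/K}$. Let $T'$ be the minimum of $T_\epsilon$ and the first time that $V_t>2V_0/\delta$. The maximal inequality gives $\mathbb P(T'<T_\epsilon)\le\delta/2$.

For $t<T'$ we have $\Psi_t\le V_t/\mathcal E_*\le C\mathcal E_*^{-L/K}$. Since $Y^k\le C\Psi_t^K$, this gives $Y\le C\epsilon^{-a}$. By (10),
$$\|r\|_m\ge c\,\mathcal E\epsilon^a\qquad(t<T'). \tag{12}$$

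**Step 4: Counting tasks.** Put $\bar p=\min(p,2)$ and $\nu=m\bar p/p>2$. We have
$$\frac{\|r\|_m^m}Z\ge\|r\|_0^{\bar p/2-1}\,\|r\|_m^\nu\,\|r\|_2^{2-\nu}.$$
For $p<2$ this is (8). For $p\ge2$ it is Hölder's inequality $Z\le\|r\|_2^{4/p}\|r\|_m^{m(1-2/p)}$.

Combine this with (9), (12), $\|r\|_2^2\le2\mathcal E$ and, when $p<2$, the bound $\|r\|_0\le(t+1)d$. We obtain
$$\mathcal E_t^{-\nu/2}\bar X_t\ge c\,\epsilon^{a\nu}(t+1)^{\bar p/2-1}\qquad(t<T').$$

On every sample path, $\mathcal E_{t+1}^{-\nu/2}\ge\mathcal E_t^{-\nu/2}(1+X_t)$. Telescoping, and bounding the last term separately by $X_t\le1$, gives
$$\sum_{t<\min(T',l)}\mathcal E_t^{-\nu/2}X_t\le2\mathcal E_*^{-\nu/2}\qquad\text{for every }l.$$
Take expectations and let $l\to\infty$. This yields
$$\mathbb E\big[(T')^{\bar p/2}\big]\le C\epsilon^{-(a+1)\nu}=C\epsilon^{-\alpha\bar p/2}.$$
By Markov's inequality, $T'=O(\epsilon^{-\alpha})$ with probability at least $1-\delta/2$. Together with Step 3, this proves the theorem. ∎

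## 11 Proof of Theorem 6.7

Choose $h$ with $\|h-y^*\|_2\le g\epsilon/8$ and $\|h\|_0\le g^2B/256$. Define $\xi,\zeta,D$ as in Section 8. For $t<T_\epsilon$ we have $D\ge\epsilon/2$, and hence
$$\tfrac34D\le\|\xi\|_2\le\tfrac54D,\qquad\|\xi\|_2-\|\zeta\|_2\ge\tfrac g2D.$$

Let $U_t$ be the set from which the rule samples. If $u\notin U_t$, then $y_u=0$, so $\xi_u=-h_u$. Also $|r_u|\le\|r\|_2/\sqrt B$. Since $\xi_u^2-\zeta_u^2\le2|\xi_u||r_u|$,
$$\sum_{u\notin U_t}(\xi_u^2-\zeta_u^2)\le2\sqrt{\|h\|_0/B}\;\|r\|_2\|\xi\|_2\le\tfrac g4D\|\xi\|_2.$$
It follows that
$$\sum_{u\in U_t}(\zeta_u^2-\xi_u^2)\le-\tfrac g4D\|\xi\|_2\le-\tfrac g5\|\xi\|_2^2.$$
Consequently,
$$W_t=\|\xi^{(t)}\|_2^2\,\exp\Big(\frac g5\sum_{j<t}\frac1{|U_j|}\Big),$$
stopped at $T_\epsilon$, is a supermartingale. Its initial value is $\|h\|_2^2\le4/g^2$.

Let $S_t$ be the set of coordinates updated in the first $t$ tasks, and put $s_t=|S_t|+B\ge|U_t|$. In a task, $s_t$ increases by one with probability at most $B/s_t$, and otherwise stays fixed. Hence $\mathbb E s_t^2\le B^2+3Bt\le4Bt$ for $t\ge B$.

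Fix $t\ge B$. With probability at least $1-\delta$, both $s_t^2\le8Bt/\delta$ and $W_{\min(t,T_\epsilon)}\le8/(g^2\delta)$. If also $T_\epsilon>t$, then
$$\Big(\frac{3\epsilon}8\Big)^2\exp\Big(\frac g5\sqrt{\frac{\delta t}{8B}}\Big)\le\frac8{g^2\delta}.$$
This fails once $t$ reaches the bound in the theorem. ∎

## 12 Proof of Lemma 6.1

By homogeneity and continuity, it suffices to prove (6) for $\xi=1$. Put $s=|\zeta|$. Since $|1-s|\le|\zeta-1|\le1+s$, it is enough to find $c$ such that
$$c(s+1)^p(s^q-1)\le s^2-1\qquad(s\ge1), \tag{13}$$
$$s^2+c(1-s)^p(1-s^q)\ge\sigma^2\qquad(0<s<1), \tag{14}$$
with $\sigma=1-p/2$.

**The case $p\le1$.** Take $c=2^{1-p}/q$. The function $t^{1-p}$ is concave and has antiderivative $t^q/q$. For $s\ge1$, the midpoint bound gives
$$\frac{s^q-1}q\le(s-1)\Big(\frac{s+1}2\Big)^{1-p},$$
which is (13).

For $s<1$, put $w=1-s$. The trapezoid bound gives $(1-s^q)/q\ge w(1+s^{1-p})/2$. The left side of (14) is therefore at least
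$$s^2+w\Big(\frac w2\Big)^p+ws\Big(\frac w{2s}\Big)^p.$$
The weights $s^2,w,ws$ sum to one. By the weighted arithmetic-geometric mean inequality, this expression is at least $e^{-p\psi}$, where
$$\psi=w\ln\frac2w+ws\ln\frac{2s}w.$$

We check that $\psi<1$. If $w\ge0.41$, then $\ln x\le x/e$ gives $\psi\le\frac2e(1+0.59^2)<1$. If $w\le0.41$, the first term is increasing in $w$ and is less than $0.65$. Using $\ln x\le2\sqrt x/e$ and $ws^3\le27/256$, the second term is at most $\frac2e\sqrt{2ws^3}<0.34$.

Since $e^{-p}\ge(1-p/2)^2$, this proves (14).

**The case $1<p<2$.** Take $c=1$, and put $\nu=p-1=1-q$. Inequality (13) becomes $(s+1)^\nu(s^q-1)\le s-1$. If $s+1\le e$, it follows from $s^q-1\le q(s-1)$ and $(1-\nu)e^\nu\le1$. Otherwise, it follows from $(s+1)^\nu s^{1-\nu}\le s+\nu$ and $(s+1)^\nu\ge1+\nu$.

For (14), use $1-s^q\ge q(1-s)$. The left side is at least
$$s^2+q(1-s)^3\ge q\big(s^3+(1-s)^3\big)\ge\frac q4\ge\frac{q^2}4.$$

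**The value at $p=1$.** With $c=1$, (13) is an identity, and the left side of (14) is $s^2+(1-s)^2\ge1/2$. Thus $\rho_1^2\ge1/2$. Conversely, substituting $(\xi,\zeta)=(1,1/2)$ into (6) gives $\sigma^2\le(1+c)/4\le1/2$. ∎
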